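# A Short Proof of the Vogel–Seeger Concentration Inequality for Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Keywords:** kernel density estimator, uniform confidence band, concentration-of-measure, conditioning, Pinsker's inequality

**Mathematics Subject Classification:** 62G07, 62G15, 60E15

## Abstract

Confidence sets in decision problems with an unknown density can be built from a uniform error bound for a density estimator. Vogel and Seeger gave such a bound for i.i.d. samples and kernels with an integrable Fourier transform. It has explicit constants and applies to every sample size. Their proof rests on the bounded differences inequality.

We give a short proof from first principles. After conditioning on the event that the error is large, a single triangle inequality bounds the probability of this event. No exponential moment and no coupling is needed, and the probability bound is halved. The kernel is taken to be continuous, and the bias term must be a valid bound for the bias. We recover the bias terms of Vogel and Seeger under explicit conditions, and show by examples that their statement fails if these conditions are omitted.

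## 1 Introduction

A decision maker who replaces an unknown density $f_0$ on $\mathbb R^m$ by an estimator $f_n$ needs to know how far modes, level sets and optimal decisions may move. If the sample cannot be enlarged, a limit theorem does not answer this question. The method of universal confidence sets [12] does, provided that a uniform error bound is available for each sample size.

For the kernel estimator with kernel $K$ and bandwidth $h_n$, the main theorem of Vogel and Seeger ([13], Theorem 1) supplies the bound

$$
\sup_{n\in \mathbb N}P\Big(\sup_{z\in\mathcal Z}|f_n(z)-f_0(z)|\ge \frac{\kappa}{\sqrt n h_n}+\frac{C_2}{(2\pi)^m\sqrt n h_n}+b_n\Big)\le 2e^{-2\kappa^2/C_1^2}. \tag{1}
$$

Here $C_1$ is the oscillation of $K$, $C_2$ is the $L_1$-norm of its Fourier transform, and $b_n$ bounds the bias on a set $\mathcal Z\subset\mathbb R^m$. Empirical process methods give a better dependence on the bandwidth under conditions of Vapnik–Chervonenkis type ([5], [3], and, with explicit constants on the real line, [10]). Those results have different hypotheses and do not contain (1).

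The only earlier proof of (1) known to us is the one in [13], which has two stages. The mean of the supremum is estimated by Fourier inversion, following Parzen [9]. The deviation from this mean is then controlled by McDiarmid's bounded differences inequality [8]. That inequality is quoted, and it carries the whole exponential decay. Its classical proof uses a Doob martingale, Hoeffding's lemma and an optimized exponential moment. Its transportation proof uses Pinsker's inequality, the chain rule for relative entropy and a sequential coupling ([7], [11]; see also Section II.B of [4]).

Our observation is that the Fourier estimate needs only orthogonality, not independence. With the right centering, it therefore remains true *after the sample has been conditioned on a large error*. Let $p$ be the probability of a large error, and let $\bar q$ be the average of the successive conditional densities of the conditioned sample. For bandwidth 1 we write

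$$
f_n-f_0=(f_n-K*\bar q)+K*(\bar q-f_0)+(K*f_0-f_0).
$$

In conditional mean, the suprema of the three terms over $\mathcal Z$ are at most

$$
\frac{C_2}{(2\pi)^m\sqrt n},\qquad C_1\sqrt{\frac{\ln(1/p)}{2n}},\qquad b_n .
$$

Their sum must reach the threshold in (1), and this forces $p\le e^{-2\kappa^2/C_1^2}$.

The unconditional mean of the supremum never appears, so concentration around it does not have to be proved. Compared with the classical route, we need neither the Doob martingale of the supremum nor exponential moments. Compared with the transportation route, the coupling drops out. In both cases the verification of bounded differences disappears as well. Apart from elementary integration theory we use only the Fourier inversion formula and Pinsker's inequality, and we include the short proof of the latter.

The ingredients are known. Conditioning on an event at an entropy cost of $\ln(1/p)$ goes back to Csiszár [1] and Marton [7], and the combination of the chain rule with Pinsker's inequality is taken from Marton's argument. The comparison of an empirical measure with averaged conditional laws is the central device in the proof of Sanov's theorem by Dupuis and Ellis [2], see also Lacker [6]. It is used there asymptotically. What we add is that Parzen's estimate makes this comparison quantitative, with exactly the constants of (1).

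Section 2 states the theorem and explains where the formulation in [13] has to be qualified. Section 3 records two consequences. The proofs for Section 2 are in Section 4.

## 2 Uniform Concentration-of-Measure for the Estimator

Let $Z_1,Z_2,\dots$ be independent random vectors in $\mathbb R^m$ with common density $f_0$. For a continuous, Lebesgue integrable kernel $K$ and bandwidths $h_n>0$, put

$$
f_n(z):=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{z-Z_j}{h_n^{1/m}}\Big),\qquad k(u):=\int e^{iu^Ty}K(y)\,dy .
$$

Integrals without a domain and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ of functions refer to $\mathbb R^m$. The symbol $*$ denotes convolution, and $\|\cdot\|$ is any fixed vector norm. The kernel conditions carry the same numbers as in [13]:

$$
\begin{array}{ll}
(K1)& K(-u)=K(u)\text{ for all }u,\\
(K2)& \int K(u)\,du=1,\\
(K3)& C_1:=\sup K-\inf K<\infty,\\
(K4)& C_2:=\int|k(u)|\,du<\infty,\\
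(K6)& C_4:=\int u^Tu\,|K(u)|\,du<\infty,\\
(K8)& \mu_\alpha:=\int\|u\|^\alpha|K(u)|\,du<\infty,\text{ where }\alpha\in(0,1].
\end{array}
$$

Let $\mathcal Z$ be a non-empty Borel set. Smoothness of $f_0$ is needed only for the bias, and only on a neighborhood $U\mathcal Z$ of $\mathcal Z$ which covers the reach of the kernel:

**(U)** $\ \mathcal Z+h_n^{1/m}\operatorname{conv}\{u:K(u)\ne0\}\subset U\mathcal Z$ for all $n$.

**(Vf2-$\mathcal Z$)** On $U\mathcal Z$ the density $f_0$ is twice continuously differentiable, its gradient is bounded, and the entries of its Hessian are at most $C_3$ in absolute value.

**(VfH-$\mathcal Z$)** $\ |f_0(x)-f_0(y)|\le L\|x-y\|^\alpha$ for all $x,y\in U\mathcal Z$.

In the differentiable case we also use the following condition.

**(S)** $K$ is even in each coordinate, or $C_3$ also bounds the spectral norm of the Hessian on $U\mathcal Z$.

Condition (U) is trivial for $U\mathcal Z=\mathbb R^m$. Condition (S) holds for even univariate kernels, for their products and for radial kernels, which are the constructions named in [13]. For other kernels it holds once $C_3$ is replaced by $mC_3$.

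**Theorem 1 (Uniform Concentration-of-Measure)**
*Let $K$ be continuous and satisfy (K2)–(K4). If the numbers $b_n$ fulfil*

$$
\sup_{z\in\mathcal Z}|\mathbb Ef_n(z)-f_0(z)|\le b_n, \tag{2}
$$

*then for every $\kappa>0$*

$$
\sup_{n\in\mathbb N}P\Big(\sup_{z\in\mathcal Z}|f_n(z)-f_0(z)|\ge \frac{\kappa}{\sqrt n h_n}+\frac{C_2}{(2\pi)^m\sqrt n h_n}+b_n\Big)\le e^{-2\kappa^2/C_1^2}. \tag{3}
$$

*If (K1) and (U) hold as well, then (2) is satisfied by*

*(i) $b_n=\frac12C_3C_4h_n^{2/m}$ under (Vf2-$\mathcal Z$), (K6) and (S),*

*(ii) $b_n=L\mu_\alpha h_n^{\alpha/m}$ under (VfH-$\mathcal Z$) and (K8).*

This is Theorem 1 of [13] without the factor 2 and with four qualifications.

1. In [13], $C_4$ is defined with $K$ in place of $|K|$. The two definitions agree for non-negative kernels.
2. Condition (S) is not stated there, although the Taylor estimate treats $C_3$ as a spectral bound.
3. The neighborhood is only required there to contain the $h_n$-neighborhood of $\mathcal Z$, although smoothness is used over the whole reach of the kernel.
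4. Continuity of $K$ is implicit there in the pointwise use of the inversion formula. By (K4), it can always be achieved by changing $K$ on a null set.

At the end of Section 4 we show that (1) can fail if any one of these qualifications is dropped. Moreover, condition (2) is necessary in the following sense.

**Proposition.** *Let $K$ be continuous and satisfy (K2)–(K4), and let $h_n=h$ and $b_n=b$ be constant. If (1) holds for all $\kappa>0$, then (2) holds.*

Thus, fix such a kernel, $f_0$, $\mathcal Z$ and a set of admissible bandwidths. If either inequality of [13], with its constants as printed, is true for all bandwidth sequences from this set, then its bias term satisfies (2). Hence it follows from Theorem 1.

## 3 Applications

### 3.1 Confidence Sets for Level Sets

Assume that $K$ is continuous and that (K2)–(K4) and (2) hold. For $\eta\in(0,1)$ let

$$
\beta_n:=\frac{1}{\sqrt nh_n}\Big(C_1\sqrt{\tfrac12\ln(1/\eta)}+\frac{C_2}{(2\pi)^m}\Big)+b_n .
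$$

For each $n$, inequality (3) gives $|f_n-f_0|<\beta_n$ on $\mathcal Z$ with probability at least $1-\eta$. On this event, for all levels $\delta$,

$$
\{z\in\mathcal Z:f_n(z)\ge\delta+\beta_n\}\subset\{z\in\mathcal Z:f_0(z)\ge\delta\}\subset\{z\in\mathcal Z:f_n(z)\ge\delta-\beta_n\}.
$$

The outer set is the confidence set of [13], with $\ln(1/\eta)$ in place of $\ln(2/\eta)$.

### 3.2 Dependent Observations

Independence serves only to identify the center of the band. Suppose merely that $(Z_1,\dots,Z_n)$ has a joint density. Let $r_j$ be the conditional density of $Z_j$ given $Z_1,\dots,Z_{j-1}$, and put $\bar r:=\frac1n\sum_j r_j$ and $K_n(z):=h_n^{-1}K(h_n^{-1/m}z)$. For a continuous kernel with (K2)–(K4) and every $\kappa>0$,

$$
P\Big(\|f_n-K_n*\bar r\|_\infty\ge\frac{\kappa}{\sqrt n h_n}+\frac{C_2}{(2\pi)^m\sqrt n h_n}\Big)\le e^{-2\kappa^2/C_1^2}.
$$

Indeed, the proof of (4) below applies with $f_0$ replaced by $r_j$ in every factor or summand with index $j$, and by $\bar r$ elsewhere.

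## 4 Proofs for Section 2

We first recall Pinsker's inequality. Neither the inequality nor the following proof is new.

**Pinsker's Inequality.** *If $q$ and $f$ are probability densities and $q$ vanishes wherever $f$ does, then*

$$
\|q-f\|_1^2\le2\int q\ln(q/f).
$$

**Proof.** We work on $\{f>0\}$ and put $g_t:=(1-t)f+tq$ for $0\le t<1$. Taylor's formula for $t\mapsto g_t\ln(g_t/f)$ gives

$$
q\ln(q/f)-(q-f)=\int_0^1(1-t)\frac{(q-f)^2}{g_t}\,dt .
$$

Integrate over $\{f>0\}$. Since $\int g_t=1$, the Cauchy–Schwarz inequality yields $\int(q-f)^2/g_t\ge\|q-f\|_1^2$, and the claim follows. □

**Proof of Theorem 1.** Fix $n$ and write $A:=C_2/(2\pi)^m$. In view of (2), inequality (3) follows from

$$
p:=P(B)\le e^{-2\kappa^2/C_1^2},\qquad\text{where } B:=\Big\{\|f_n-\mathbb Ef_n\|_\infty\ge\frac{\kappa+A}{\sqrt nh_n}\Big\}. \tag{4}
$$

The function $h_nf_n(h_n^{1/m}\,\cdot)$ is the estimator with bandwidth 1 for the sample $h_n^{-1/m}Z_j$. In proving (4) we may therefore take $h_n=1$, so that $\mathbb Ef_n=K*f_0$. We may also assume $p>0$. All supremum norms below are taken of continuous functions and hence are measurable.

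*Conditioning.* Let $Q:=P(\,\cdot\mid B)$. Under $Q$ the sample has the density

$$
\rho_n(z_1,\dots,z_n)=p^{-1}\mathbf 1_B(z_1,\dots,z_n)\prod_{j=1}^nf_0(z_j).
$$

Let $\rho_j$ be the marginal density of the first $j$ variables, with $\rho_0=1$, and put

$$
q_j(y):=\frac{\rho_j(Z_1,\dots,Z_{j-1},y)}{\rho_{j-1}(Z_1,\dots,Z_{j-1})},\qquad \bar q:=\frac1n\sum_{j=1}^nq_j .
$$

Thus $q_j$ is the conditional density of $Z_j$ given $Z_1,\dots,Z_{j-1}$ under $Q$. It vanishes wherever $f_0$ does. The product of the $q_j(Z_j)$ telescopes to $\rho_n(Z_1,\dots,Z_n)$, so

$$
\sum_{j=1}^n\ln\frac{q_j(Z_j)}{f_0(Z_j)}=\ln\frac1p\qquad Q\text{-almost surely}. \tag{5}
$$

Because $Q(B)=1$, the triangle inequality gives

$$
\frac{\kappa+A}{\sqrt n}\le \mathbb E_Q\|f_n-K*\bar q\|_\infty+\mathbb E_Q\|K*(\bar q-f_0)\|_\infty=:T_1+T_2. \tag{6}
$$

*The term $T_1$.* For fixed $u$ let

$$
D_j(u):=e^{iu^TZ_j}-\int e^{iu^Ty}q_j(y)\,dy .
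$$

Under $Q$, given $Z_1,\dots,Z_{j-1}$, this variable has mean zero and variance at most 1. Hence the $D_j(u)$ are orthogonal in $L_2(Q)$, and $\mathbb E_Q|\sum_jD_j(u)|\le\sqrt n$.

Since $K$ is continuous and both $K$ and $k$ are integrable, the inversion formula $K(x)=(2\pi)^{-m}\int e^{-iu^Tx}k(u)\,du$ holds at every point. By Fubini's theorem,

$$
f_n(z)-(K*\bar q)(z)=\frac1{(2\pi)^mn}\int e^{-iu^Tz}k(u)\sum_{j=1}^nD_j(u)\,du .
$$

Taking absolute values inside the integral removes $z$. Therefore

$$
T_1\le\frac1{(2\pi)^mn}\int|k(u)|\;\mathbb E_Q\Big|\sum_{j=1}^nD_j(u)\Big|\,du\le\frac A{\sqrt n}. \tag{7}
$$

*The term $T_2$.* As $\bar q-f_0$ has integral zero, subtracting the midpoint of the range of $K$ from $K$ does not change $K*(\bar q-f_0)$. Hence $T_2\le\frac12C_1\mathbb E_Q\|\bar q-f_0\|_1$. Convexity, Pinsker's inequality and (5) now give

$$
T_2^2\le\frac{C_1^2}{4n}\sum_{j=1}^n\mathbb E_Q\|q_j-f_0\|_1^2
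\le\frac{C_1^2}{2n}\sum_{j=1}^n\mathbb E_Q\ln\frac{q_j(Z_j)}{f_0(Z_j)}
=\frac{C_1^2}{2n}\ln\frac1p . \tag{8}
$$

The expectations may be added because the negative part of the $j$-th logarithm is at most $f_0(Z_j)/q_j(Z_j)$, which has $Q$-mean at most 1.

By (6) and (7) we have $\kappa/\sqrt n\le T_2$. So (8) yields $\ln(1/p)\ge2\kappa^2/C_1^2$. This proves (4), and with it (3).

*The bias.* It remains to check (i) and (ii) by the usual calculation. We return to a general bandwidth and write $s:=h_n^{1/m}$. For $z\in\mathcal Z$, conditions (K1) and (K2) give

$$
\mathbb Ef_n(z)-f_0(z)=\int K(u)\big(f_0(z+su)-f_0(z)\big)\,du. \tag{9}
$$

By (U) and the assumed symmetry of $K$, all points and segments used below lie in $U\mathcal Z$ whenever $K(u)\neq0$.

In case (ii), the integrand is at most $Ls^\alpha\|u\|^\alpha|K(u)|$ in absolute value, and (2) follows.

In case (i), put $\Delta(x,v):=\frac12\big(f_0(x+v)+f_0(x-v)\big)-f_0(x)$. Taylor's formula gives $|\Delta(x,v)|\le\frac12C_3v^Tv$ if $v$ is parallel to a coordinate axis. If $C_3$ is a spectral bound, this holds for every $v$. By (K1) the integral in (9) equals $\int K(u)\Delta(z,su)\,du$, which settles the spectral case.

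If instead $K$ is even in each coordinate, pass from $z$ to $z+su$ through the points $x_l:=z+s(u_1,\dots,u_l,0,\dots,0)^T$, $l=0,\dots,m$. Each increment $f_0(x_l)-f_0(x_{l-1})$ is integrable against $|K|$, since the gradient is bounded. Symmetrizing the $l$-th increment in $u_l$ turns (9) into

$$
\sum_{l=1}^m\int K(u)\,\Delta(x_{l-1},su_le_l)\,du,
$$

where $e_l$ is the $l$-th unit vector. The absolute value is again at most $\frac12C_3C_4s^2$. □

**Proof of the Proposition.** For a constant bandwidth, $\mathbb Ef_n$ does not depend on $n$. Suppose that $|\mathbb Ef_n(z)-f_0(z)|>b$ for some $z\in\mathcal Z$. The threshold in (1) tends to $b$ as $n\to\infty$. By the law of large numbers at the point $z$, the probability in (1) then tends to 1 for every $\kappa$. For large $\kappa$ this contradicts (1). □

**Examples for the four qualifications.** The bandwidth $h$ is constant, and $\varphi$ denotes the standard normal density. In the first three examples the bias term printed in [13] violates (2), so (1) fails by the Proposition.

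1. *The absolute value in (K6).* Let $\mathcal Z=\mathbb R$, $f_0=\varphi$ and $K(u)=\frac12(3-u^2)\varphi(u)$. Then $\int u^2K(u)\,du=0$, so the printed term in (i) vanishes. But $k(t)=(1+t^2/2)e^{-t^2/2}<1$ for $t\ne0$, whence
$$
\mathbb Ef_n(0)=\frac1{2\pi}\int k(ht)e^{-t^2/2}\,dt<f_0(0).
$$

2. *Condition (S).* Let $\mathcal Z=\mathbb R^2$, and let $R$ be the matrix with diagonal entries 1 and off-diagonal entries $\frac12$. Take the $N(0,R)$ density as $K$, and let $f_0(z)=ce^{-z^TRz/2}$ with normalizing constant $c$. With $y=R^{1/2}z$, the Hessian of $f_0$ is
$$
cR^{1/2}\big[e^{-y^Ty/2}(yy^T-I)\big]R^{1/2}.
$$
The bracket has spectral norm at most 1, and the columns of $R^{1/2}$ are unit vectors. So $C_3=c$ bounds all entries. As $C_4=2$, the printed term in (i) is $ch$. However, as $h\to0$,
$$
f_0(0)-\mathbb Ef_n(0)=c-c\det(I+hR^2)^{-1/2}=\tfrac54ch+O(h^2).
$$

3. *Condition (U).* Let $K=\varphi$, $\mathcal Z=\{0\}$, $U\mathcal Z=(-1,1)$ and $h<1$, and let $f_0$ be the uniform density on $[2,3]$. One may take $C_3=L=0$, yet $\mathbb Ef_n(0)>0=f_0(0)$.

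4. *Continuity.* Let $\mathcal Z=\mathbb R$ and $f_0=\varphi$, and let $G$ be a symmetric dense $G_\delta$-set of measure zero. Put $K=1$ on $G$ and $K=\varphi$ elsewhere. By Baire's theorem the sets $Z_j+hG$, $j\le n$, have a common point. Thus $\sup f_n=1/h$ for every sample, which contradicts (1), with either bias term, for small $h$ and large $\kappa$ and $n$.
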